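# A short stability proof for collocated feedback in the Vertical Gradient Freeze crystal growth process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This contribution gives a short proof of the stability result of Ecklebe, Woittennek, Winkler, Frank-Rotsch and Dropka for a one-dimensional two-phase Stefan problem under collocated feedback. For a constant reference, the temperature error decays exponentially in $L_2$. For a reference with bounded gradient, it obeys an estimate involving the total variation of the interface error. Both statements follow from one pointwise identity, which replaces the Poincaré inequality and its derivation. The identity also gives the best constant in the Lyapunov inequality, and two constants of the original statement are corrected. As a complement, exponential tracking is proved without any assumption on the total variation, provided that the gains are nonnegative and a Stefan number of the reference is below one. All results concern classical solutions and hold as long as these exist with the interface inside the crucible.

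## 1. Introduction

In the Vertical Gradient Freeze (VGF) process, a semiconductor melt is solidified from the bottom of a crucible upwards. The quality of the crystal depends on the growth rate and on the temperature gradient at the interface, which can only be influenced through the surrounding heaters. In one spatial dimension, the resulting model is a two-phase Stefan problem with an input at each end.

For the one-phase problem, flatness-based motion planning [2] and backstepping feedback [3] are available. For two phases, controllers acting at one boundary are given in [4, 5], while the two-input backstepping designs [6, 7] rest on a linearisation. Ecklebe et al. [1] treat the nonlinear two-input problem with a collocated feedback whose reference is shifted along with the interface. Their stability result [1, Sec. 4.3 and App. B] is the subject of this paper.

The proof in [1] differentiates the squared $L_2$ error and integrates by parts. It then derives a Poincaré inequality from a second integration by parts, the Cauchy–Schwarz inequality and Young's inequality. The shortest related argument known to the author is that of Koga and Krstic [5, Sec. 4.7]. It takes the same route for one insulated phase without a source term, and quotes the Poincaré inequality.

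Here the Lyapunov function of [1] is kept, but its derivative is evaluated exactly by completing a square. The only spatial estimate needed for the Lyapunov inequality is then that a square is nonnegative. The device is classical: it is the cotangent identity behind Wirtinger's inequality [8, Ch. VII], developed through Riccati equations in [9]. Adding exact derivatives in the Lyapunov analysis of PDEs also appears in [10]. For the Stefan problem, the pole of the cotangent is placed at the opposite end of the crucible, so that one smooth multiplier per phase serves for every interface position.

### 1.1. Objective and structure of the paper

The objective is a complete proof of the result of [1], stated as Theorem 1, that invokes no lemma of [1], no Poincaré inequality and no abstract Lyapunov theorem.

Section 2 fixes the model and the class of solutions. Section 3 introduces the feedback and states Theorem 1 together with its complement, Theorem 2. Section 4 evaluates the constants for gallium arsenide (GaAs), and Section 5 concludes. The error system is derived in Appendix A, and **the proof of Theorem 1 is Appendix B**. Appendices C and D, which that proof does not need, prove Theorem 2 and examine the constants.

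## 2. Modelling of the VGF process

The crucible is $\Omega=[\Gamma_s,\Gamma_l]$, of length $\ell=\Gamma_l-\Gamma_s$. The interface $\gamma(t)$ divides it into the solid $\Omega_s=(\Gamma_s,\gamma(t))$ and the liquid $\Omega_l=(\gamma(t),\Gamma_l)$. The index $\circ\in\{s,l\}$ stands for either phase, with orientations $\delta_s=-1$ and $\delta_l=1$. The model reads

$$
\begin{aligned}
\partial_tT_\circ&=\alpha_\circ\partial_z^2T_\circ\quad\text{in }\Omega_\circ, &&\text{(1a)}\\
k_\circ\partial_zT_\circ(\Gamma_\circ,t)&=\delta_\circ u_\circ(t), &&\text{(1b)}\\
T_\circ(\gamma(t),t)&=T_m, &&\text{(1c)}\\
\rho_mL\dot\gamma(t)&=k_s\partial_zT_s(\gamma(t),t)-k_l\partial_zT_l(\gamma(t),t). &&\text{(1d)}
\end{aligned}
$$

The inputs $u_\circ$ are heat flows and $T_m$ is the melting temperature. The diffusivities $\alpha_\circ$, the conductivities $k_\circ$ and the latent heat per volume $\rho_mL$ are positive constants. The heat capacities per volume are $c_\circ=k_\circ/\alpha_\circ$, and $\bar c=\max\{c_s,c_l\}$.

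A *solution* always means a classical solution on an interval $[0,t^*)$ with $t^*\le\infty$, in the following sense:

- The state $(T(\cdot,t),\gamma(t))$ is continuous in $L_2(\Omega)\times(\Gamma_s,\Gamma_l)$.
- For $t>0$, $\gamma$ is continuously differentiable, and $T_\circ$, $\partial_tT_\circ$, $\partial_zT_\circ$, $\partial_z^2T_\circ$ are jointly continuous up to the ends of the phase.

As in [1], solutions are taken as given. In particular, it is not claimed that both phases persist for all time, a property that is assumed explicitly in [7, Assumption 1].

## 3. Collocated feedback

### 3.1. Error definitions

A *reference* $(T_{s,r},T_{l,r},\gamma_r)$ is a classical solution of (1a), (1c) and (1d) in which each profile extends at least a distance $\ell$ from $\gamma_r(t)$ on its own side. Following [1], the interface error, the shifted temperature error and the shifted reference gradient are

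$$
\begin{aligned}
\Delta\gamma(t)&=\gamma(t)-\gamma_r(t),\\
e_\circ(z,t)&=T_\circ(z,t)-T_{\circ,r}(z-\Delta\gamma(t),t),\\
g_\circ(z,t)&=\partial_zT_{\circ,r}(z-\Delta\gamma(t),t).
\end{aligned}\tag{2}
$$

Without an index, $e$ and $g$ denote the piecewise defined functions on $\Omega$. The total variation of the interface error is

$$\Psi_0^t=\int_0^t|\Delta\dot\gamma(\tau)|\,d\tau .$$

### 3.2. Control law

With constant gains $\kappa_\circ$, the feedback of [1] is

$$u_\circ(t)=\delta_\circ k_\circ g_\circ(\Gamma_\circ,t)-\kappa_\circ k_\circ e_\circ(\Gamma_\circ,t).\tag{3}$$

By Appendix A, the closed loop satisfies

$$
\begin{aligned}
\partial_te_\circ&=\alpha_\circ\partial_z^2e_\circ+\Delta\dot\gamma\,g_\circ\quad\text{in }\Omega_\circ, &&\text{(4a)}\\
\delta_\circ\partial_ze_\circ(\Gamma_\circ,t)&=-\kappa_\circ e_\circ(\Gamma_\circ,t), &&\text{(4b)}\\
e_\circ(\gamma(t),t)&=0, &&\text{(4c)}\\
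\rho_mL\,\Delta\dot\gamma(t)&=k_s\partial_ze_s(\gamma(t),t)-k_l\partial_ze_l(\gamma(t),t). &&\text{(4d)}
\end{aligned}
$$

### 3.3. Stability analysis

A constant offset of the interface is tolerated. The target for the error state $\xi=(e,\Delta\gamma)$ is therefore the set $\mathcal A=\{\xi: e=0\}$, and the distance to it is $|\xi|_{\mathcal A}=\|e\|_{L_2(\Omega)}$. The Lyapunov function is

$$V=\frac12\int_\Omega e^2\,dz=\frac12|\xi|_{\mathcal A}^2 .$$

Choose $\omega_s,\omega_l\in(0,\pi/\ell)$ such that

$$b_\circ:=\alpha_\circ\big(\kappa_\circ+\omega_\circ\cot(\omega_\circ\ell)\big)\ge0,\qquad\text{and set}\qquad C:=2\min_\circ\alpha_\circ\omega_\circ^2 .\tag{5}$$

Since $\omega\cot(\omega\ell)$ decreases from $1/\ell$ to $-\infty$, this is possible exactly when $\kappa_\circ>-1/\ell$. For nonnegative gains one may simply take $\omega_\circ=\pi/(2\ell)$.

**Theorem 1.** *Let $\kappa_s,\kappa_l>-1/\ell$ and let $b_\circ$, $C$ be as in (5). Every solution of (1), (3) satisfies, for $0<t<t^*$,*

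$$\dot V\le-b_se_s^2(\Gamma_s,t)-b_le_l^2(\Gamma_l,t)-CV+\Delta\dot\gamma\int_\Omega eg\,dz.\tag{6}$$

*(a) Simplified variant. If $T_{\circ,r}\equiv T_m$, then $\dot V\le-CV$ and*

$$|\xi(t)|_{\mathcal A}\le|\xi(0)|_{\mathcal A}\exp(-Ct/2).\tag{7}$$

*(b) General variant. If $|g|\le G$ and $K=\sqrt{2\ell}\,G$, then*

$$\dot V\le-CV+K|\Delta\dot\gamma|\sqrt V.\tag{8}$$

*If moreover $V\ge\nu^2$ on $[0,t]$ for some $\nu>0$, then*

$$V(t)\le V(0)\exp\Big(\frac K\nu\Psi_0^t-Ct\Big).\tag{9}$$

*In that case $V(t)\le V(0)$ whenever $K\Psi_0^t\le C\nu t$.*

Estimate (7) holds for initial errors of any size, with a rate independent of the solution. This is the uniform global asymptotic stability with respect to $\mathcal A$ asserted in [1]. Any instant may serve as the initial time in (7) and (9).

To recover the constants of [1], use its coordinates, in which $\Gamma_s=0$, and take $\omega_\circ=1/\ell$. Since $\cot1>1/2$, the $b_\circ$ exceed the values $\alpha_s\kappa_s$ and $\alpha_l(\kappa_l+1/(2\ell))$, which [1] requires to be positive. Hence all gains admitted there are covered.

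Two constants printed in [1, App. B] need correction, as shown in Appendix D:

- The rate is printed as $\max\{\alpha_s,\alpha_l\}/(2\ell^2)$, where the minimum is required. The present value $C=2\min\{\alpha_s,\alpha_l\}/\ell^2$ is four times the corrected one.
- The constant $K$ is printed with $\ell$ in place of $\sqrt\ell$.

In [1], a bound on $\Psi_0^t$ remains a hypothesis, and convergence for nonconstant references is supported by simulation. For moderate gradients the hypothesis can be removed.

**Theorem 2.** *Let $\kappa_s,\kappa_l\ge0$, let $C$ be as in (5), and assume $|g|\le G$ with*

$$\mathrm{St}:=\frac{\bar c\,G\ell}{\rho_mL}<1 .$$

*Then every solution of (1), (3) satisfies, for $0\le t<t^*$,*

$$\Psi_0^t\le\frac{\bar c\sqrt{2\ell V(0)}}{(1-\mathrm{St})\rho_mL},\qquad |\xi(t)|_{\mathcal A}\le\frac{|\xi(0)|_{\mathcal A}}{1-\mathrm{St}}\exp\Big(-\frac{(1-\mathrm{St})\,Ct}{2}\Big).\tag{10}$$

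The Stefan number $\mathrm{St}$ compares the sensible heat of the reference with the latent heat. Taking for $G$ a bound on the reference gradient, it can be checked in advance.

## 4. Results

The GaAs data of [1] are as follows.

| Quantity | Value |
|---|---|
| $\ell$ | $0.4\ \mathrm{m}$ |
| $\alpha_s$, $\alpha_l$ | $3.27\cdot10^{-6}$, $7.19\cdot10^{-6}\ \mathrm{m^2/s}$ |
| $k_s$, $k_l$ | $7.17$, $17.8\ \mathrm{W/(m\,K)}$ |
| $\rho_mL$ | $3.82\cdot10^{9}\ \mathrm{J/m^3}$ |
| $\kappa_s=\kappa_l$ | $20\ \mathrm{m^{-1}}$ |

The choice $\omega_\circ=7\ \mathrm{m^{-1}}$ satisfies (5), because $7\cot2.8\approx-19.7$. It gives $C\approx3.2\cdot10^{-4}\ \mathrm{s^{-1}}$, about fourteen times the value of the formula printed in [1].

Theorem 2 applies whenever $G\le38\ \mathrm{K/cm}$. As an example, steady growth at a speed $v>0$ is described by

$$\gamma_r(t)=\gamma_r(0)+vt,\qquad T_{\circ,r}=T_m+\frac{\alpha_\circ q_\circ}{v}\Big(1-\exp\big(-v(z-\gamma_r(t))/\alpha_\circ\big)\Big),$$

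with interface gradients related by $k_lq_l=k_sq_s-\rho_mLv$. Take $q_s=17\ \mathrm{K/cm}$, as in [1], and $v\le11\ \mathrm{mm/h}$. Then $0<q_l<q_s$, so one may use $G=q_s\exp(v\ell/\alpha_s)<25\ \mathrm{K/cm}$, which gives $\mathrm{St}<0.65$. The value of $G$ for the particular transition simulated in [1] has not been computed here.

## 5. Conclusion and outlook

Both stability statements of [1] follow, for classical solutions and with two constants corrected, from one completed square. For nonnegative gains and $\mathrm{St}<1$, the same feedback also tracks nonconstant references exponentially in the shifted $L_2$ error. Global existence of solutions, unconditional tracking for $\mathrm{St}\ge1$, and the observer-based loop are not addressed.

## Appendix A. Shifted error system

Evaluate the reference at $(z-\Delta\gamma(t),t)$. The chain rule and (1a) give

$$\partial_te_\circ=\partial_tT_\circ-\partial_tT_{\circ,r}+\Delta\dot\gamma\,g_\circ=\alpha_\circ\partial_z^2e_\circ+\Delta\dot\gamma\,g_\circ,$$

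which is (4a). Inserting (3) into (1b) and using $\partial_ze_\circ=\partial_zT_\circ-g_\circ$ gives (4b). At $z=\gamma$ the shifted argument is $\gamma_r$, so both temperatures equal $T_m$, which gives (4c). Subtracting the two Stefan conditions gives (4d).

## Appendix B. Stability analysis

This appendix proves Theorem 1. The error vanishes at the only moving end point, so Leibniz's rule and (4a) yield

$$\dot V=\int_\Omega e\,\partial_te\,dz=\sum_\circ\alpha_\circ\int_{\Omega_\circ}e_\circ\,\partial_z^2e_\circ\,dz+\Delta\dot\gamma\int_\Omega eg\,dz.\tag{B.1}$$

**Completing the square.** Fix a time and a phase, drop the index, and write a prime for $\partial_z$. Let $\bar\Gamma=\Gamma-\delta\ell$ be the opposite end of the crucible, and put

$$p(z)=\omega\cot\big(\omega(z-\bar\Gamma)\big).$$

On the closure of the phase, $0<|z-\bar\Gamma|\le\ell<\pi/\omega$, so $p$ is smooth there. Since $p'=-\omega^2-p^2$, the product rule gives

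$$\boxed{\,(ee'-pe^2)'=ee''+\omega^2e^2+(e'-pe)^2.\,}\tag{B.2}$$

The function $F=ee'-pe^2$ vanishes at the interface by (4c). The integral of $F'$ over the phase is therefore $\delta F(\Gamma)$, which by (4b) equals $-(\kappa+\omega\cot(\omega\ell))\,e^2(\Gamma)$. Thus

$$\alpha\int ee''\,dz=-b\,e^2(\Gamma)-\alpha\omega^2\int e^2\,dz-\alpha\int(e'-pe)^2\,dz.\tag{B.3}$$

Insert (B.3) into (B.1), drop the last square, and use $\alpha_\circ\omega_\circ^2\ge C/2$. This proves (6).

**Simplified variant.** Here $g=0$, so (6) gives $\dot V\le-CV$. Hence $V(t)\exp(Ct)$ is nonincreasing, which is (7).

**General variant.** By the Cauchy–Schwarz inequality, $|\int_\Omega eg\,dz|\le G\sqrt\ell\sqrt{2V}=K\sqrt V$, so (6) gives (8). If $V\ge\nu^2$, division by $V$ yields

$$\frac{d}{dt}\ln V\le-C+\frac K\nu|\Delta\dot\gamma| ,$$

and integration proves (9). ∎

## Appendix C. Total variation of the interface error

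This appendix proves Theorem 2 by means of the absolute heat content of the error,

$$W=\sum_\circ c_\circ\int_{\Omega_\circ}|e_\circ|\,dz\le\bar c\sqrt{2\ell V}.\tag{C.1}$$

A heat content also bounds the interface speed in [5, Sec. 4.6], where the error has a fixed sign in each phase. No such sign is available here, and a boundary form of Kato's inequality [11] takes its place.

**Flux at the interface.** Let $f\in C^2[0,d]$ satisfy $f(0)=0$ and $f'(d)=-\kappa f(d)$ with $\kappa\ge0$. Then, with $\operatorname{sgn}0=0$,

$$\int_0^d\operatorname{sgn}(f)f''\,dx\le-|f'(0)|.\tag{C.2}$$

Indeed, let $(x_1,x_2)$ be a component of $\{x\in(0,d):f(x)\ne0\}$, on which $f$ has the sign $\sigma$. It contributes $\sigma f'(x_2)-\sigma f'(x_1)$ to the integral. Since $f(x_1)=0$, one has $\sigma f'(x_1)=|f'(x_1)|$. Moreover $\sigma f'(x_2)\le0$, either because $f(x_2)=0$ or by the boundary condition at $x_2=d$. Each component thus contributes at most $-|f'(x_1)|$. If $f'(0)\ne0$, one component starts at $0$. Summing over the components proves (C.2).

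**Total variation.** Apply Leibniz's rule to $\sqrt{e_\circ^2+\varepsilon^2}-\varepsilon$, which vanishes at the interface. Integrate in time and let $\varepsilon\to0$. By dominated convergence, $W$ is locally absolutely continuous for $t>0$, with

$$\dot W=\sum_\circ c_\circ\int_{\Omega_\circ}\operatorname{sgn}(e_\circ)\,\partial_te_\circ\,dz\quad\text{almost everywhere.}$$

Now use (4a), then (C.2) with $f(x)=e_\circ(\gamma+\delta_\circ x,t)$, and finally (4d):

$$\dot W\le-\sum_\circ k_\circ|\partial_ze_\circ(\gamma,t)|+\bar c\,G\ell\,|\Delta\dot\gamma|\le-(1-\mathrm{St})\rho_mL\,|\Delta\dot\gamma|.\tag{C.3}$$

Integration, together with $W\ge0$ and (C.1), gives the first estimate in (10).

**Decay.** Define

$$U=\sqrt V+\frac{K}{2(1-\mathrm{St})\rho_mL}\,W .$$

By (C.1), the second summand is at most $\frac{\mathrm{St}}{1-\mathrm{St}}\sqrt V$, so that

$$\sqrt V\le U\le\frac{\sqrt V}{1-\mathrm{St}}.\tag{C.4}$$

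Since $|\dot V|\le\sqrt{2V}\,\|\partial_te\|_{L_2}$, the function $\sqrt V$ is locally Lipschitz for $t>0$. At a zero of $V$, its derivative vanishes whenever it exists. Therefore (8) gives, almost everywhere,

$$\frac d{dt}\sqrt V\le-\frac C2\sqrt V+\frac K2|\Delta\dot\gamma| .$$

In $\dot U$ the last term is cancelled by (C.3), which leaves

$$\dot U\le-\frac C2\sqrt V\le-\frac{(1-\mathrm{St})C}{2}\,U .$$

Integration and (C.4) give the second estimate in (10). ∎

## Appendix D. Constants

**The rate $C$.** Let $g=0$, and choose $\omega_\circ$ such that $b_s=b_l=0$. Then $C$ is the largest constant for which the right-hand side of (B.1) is at most $-CV$ for all interface positions and all profiles that are smooth in each phase and satisfy (4b), (4c).

To see this, take a phase attaining the minimum in (5) and give it a length $d<\ell$. Let $\mu\in(0,\pi/d)$ solve $\mu\cot(\mu d)=-\kappa_\circ$. Put $e=\sin(\mu|z-\gamma|)$ in this phase and $e=0$ in the other. Conditions (4b) and (4c) hold, and the right-hand side of (B.1) equals $-2\alpha_\circ\mu^2V$. As $d\to\ell$, one has $\mu\to\omega_\circ$, which proves the claim.

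In particular, the best constant is below $2\pi^2\min\{\alpha_s,\alpha_l\}/\ell^2$ for all admissible gains. The Lyapunov inequality with the printed constant $\max\{\alpha_s,\alpha_l\}/(2\ell^2)$ therefore fails once the diffusivities differ by a factor of $4\pi^2$ or more.

**The factor $K$.** Take $g\equiv G$ and let $e$ approach $1$ in $L_2(\Omega)$. Then $\int_\Omega eg\,dz/\sqrt V\to\sqrt{2\ell}\,G$. Hence the estimate $|\int_\Omega eg\,dz|\le K\sqrt V$, used both in [1] and in Appendix B, requires $K\ge\sqrt{2\ell}\,G$.
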